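# Quasi-Optimization Problems: Failure of Finite-Memory Averaging Algorithms in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies how far the iterative algorithms of Zeng, Nie and Vetro for convex quasi-optimization problems can be improved. First, we observe that their two convergence theorems fail as stated, and we consider all *averaging schemes*. These methods store a bounded number of points, pick arbitrary feasible points and form convex combinations, possibly with full knowledge of the problem. Then, for every infinite dimensional reflexive Banach space and every nonconstant continuous convex cost, we construct one strongly well-posed problem that satisfies their hypotheses and defeats all such schemes: the solution is not a weak cluster point unless it is an initial point. If the space contains an unconditional basic sequence, the constraint map can be made $L$-Lipschitz for any given $L>1$. Finally, under the same hypotheses, suitable choices do produce a solution as a weak cluster point if the constraint map is nonexpansive, or the dimension is finite, or the memory tends to infinity, or two-step extrapolation is allowed.

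**Keywords** Quasi-optimization problem · Iterative algorithm · Memory lower bound · Well-posedness · Fixed point property

**Mathematics Subject Classification** 49J53 · 47H10 · 47J26

## 1 Introduction

In many equilibrium models the feasible set depends on the unknown. Existence is then usually obtained from a topological fixed point theorem, whereas computation usually relies on an iteration that keeps a few points and averages them with feasible points. It is natural to ask whether iterations of this kind can be as general as the existence theory.

We briefly review related work. Nesterov-Scrimali [13] proved convergence of projection methods for strongly monotone quasi-variational inequalities under a contraction condition on the moving projection. Kanzow-Steck [9] developed an existence theory based on weak Mosco continuity. On the negative side, Chidume-Mutangadura [4] found a Lipschitz pseudocontraction with a unique fixed point for which Mann's iteration fails, although Ishikawa's two-point iteration [8] converges for such maps on compact convex subsets of Hilbert spaces. Saari [15] showed that price adjustment rules using a fixed amount of local information fail on economies that depend on the rule. Hirsch-Papadimitriou-Vavasis [7] proved exponential query lower bounds for Brouwer fixed points. Diakonikolas [5] and Bravo-Cominetti-Lee [3] studied the accuracy attained by Halpern iterations when the Lipschitz constant exceeds one. Marsden-Sharan-Sidford-Valiant [11] proved that limited memory slows down convex minimization.

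Let $\mathcal W$ be a real reflexive Banach space, $\mathcal D\subset\mathcal W$ a nonempty closed convex set, $\mathcal C:\mathcal D\rightrightarrows\mathcal D$ a constraint map and $\mathcal J$ a cost. We consider the following quasi-optimization problem.

**Problem 1.1** Find $x^*\in\mathcal C(x^*)$ such that $\mathcal J(x^*)\le \mathcal J(y)$ for all $y\in\mathcal C(x^*)$.

Zeng-Nie-Vetro [16] proved solvability under the hypotheses (H) recalled in Section 2, which include a point common to all the sets $\mathcal C(x)$. They also asserted that repeated minimization over $\mathcal C(a_{n-1})$, with or without a Tikhonov term, has a solution as a weak cluster point. A one-dimensional example refutes this. The substantial question is whether their conclusion can be recovered by relaxation, anchoring, inner steps, longer memory or better parameters.

Theorem 3.2 gives a negative answer for all methods that use convex combinations and bounded memory. In contrast to [4, 15], a single problem defeats every such method, for every memory size and from all initial points other than the solution. In contrast to [7, 11], the obstruction is not a lack of time or information: the method may know the solution and run forever. To our knowledge, the result is also new for fixed points of single-valued maps (Corollary 3.1).

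The construction borrows three ideas. The first is Knill's fixed point free map on the cone over a spiral [10] (see also [2]). The second is the forward and backward motion along a path used in [7]. The third is the pebbling argument that locates a moment when all registers are occupied [14]. The new ingredient is a recursion, stable under contamination of the stored points, in which a problem that is hard for memory $m$ locks gates along a spiral and so produces a problem that is hard for memory $m+1$.

Section 2 fixes the hypotheses and the class of algorithms. Section 3 contains the recursion, the lower bound and the results on its sharpness. Section 4 concludes.

## 2 Preliminaries

We write $[x,y]$ for a segment, $\mathcal H$ for the Hausdorff distance and $\operatorname{sat}(r)=\min\{1,\max\{0,r\}\}$. The map $\mathcal C$ is *$L$-Lipschitz* if $\mathcal H(\mathcal C(x),\mathcal C(y))\le L\|x-y\|$ for all $x,y\in\mathcal D$. The hypotheses of [16, Theorem 3.3] are as follows.

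**(H)** The cost $\mathcal J$ is convex, continuous, bounded from below and coercive on $\mathcal D$. The values of $\mathcal C$ are closed and convex and have a common point $o$. The graph of $\mathcal C$ is sequentially weakly closed. Whenever $x_n\rightharpoonup x$ in $\mathcal D$ and $y\in\mathcal C(x)$, there are $y_n\in\mathcal C(x_n)$ with $y_n\to y$.

Let $S(x)$ be the set of minimizers of $\mathcal J$ on $\mathcal C(x)$. We use three known results.

**Theorem 2.1** (Kluge; see [16, Theorem 2.1]) *A multivalued self-map of a nonempty closed convex subset of a reflexive space has a fixed point if it has nonempty closed convex values, bounded range and a sequentially weakly closed graph.*

**Theorem 2.2** ([16, Theorem 3.3 and its proof]) *Under (H), the map $S$ satisfies the assumptions of Theorem 2.1. Consequently, every nonempty closed convex set $\mathcal D'\subset\mathcal D$ with $\mathcal C(\mathcal D')\subset\mathcal D'$ contains a solution of Problem 1.1.*

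**Theorem 2.3** (Hagopian [6]) *Every continuous self-map of an arcwise connected plane continuum that does not separate the plane has a fixed point.*

As in [16], put
$$\mathcal M(\varepsilon)=\Big\{x\in\mathcal D:\ d(x,\mathcal C(x))\le\varepsilon,\ \ \mathcal J(x)\le\inf_{\mathcal C(x)}\mathcal J+\varepsilon\Big\}.$$
Problem 1.1 is *strongly well-posed* if it has a unique solution $x^*$, and $x_n\to x^*$ whenever $x_n\in\mathcal M(\varepsilon_n)$ and $\varepsilon_n\to0$.

**Definition 2.1** An *averaging scheme* is a sequence of nonempty finite sets $M_n\subset\mathcal D$, $n\ge0$, such that
$$M_{n+1}\subset\overline{\operatorname{conv}}\big(M_n\cup\mathcal C(\operatorname{conv}M_n)\big).$$
It has *memory $m$* if $|M_n|\le m$ for all $n$. It *reaches* $x$ if there are $n_1<n_2<\cdots$ and $a_i\in M_{n_i}$ with $a_i\rightharpoonup x$.

No rule for choosing $M_{n+1}$ is prescribed. Both algorithms of [16] have memory one. So does every iteration $a_{n+1}=(1-\alpha_n)a_n+\alpha_ny_n$ with $\alpha_n\in[0,1]$ and $y_n\in\mathcal C(a_n)$, whether $y_n$ is a minimizer, a proximal point or a projection. The Ishikawa, Halpern and extragradient versions have memory two.

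**Example 2.1** Let $\mathcal D=[0,1]$, $\mathcal J(x)=x^2$ and $\mathcal C(x)=[1-x,1]$. Then (H) holds, and the only solution is $1/2$. With the regularizer $G(x)=x^2$, both algorithms of [16] give $a_n=1-a_{n-1}$. Thus [16, Theorems 3.5 and 3.6] fail for every $a_0\ne1/2$. Their proofs assume that a subsequence $a_{n_k}$ and its predecessors $a_{n_k-1}$ have the same limit.

## 3 Main Results

This section has three parts. We first construct maps that are hard for a given memory, then combine them into one quasi-optimization problem, and finally examine the sharpness of the result.

### 3.1 Hard Systems

A *system* is a pair $(Q,f)$ with the following properties. The set $Q$ is a compact convex subset of the positive cone of $\ell_1$, over a countable index set, and $0\in Q$. The map $f:Q\to Q$ satisfies, for some $K\ge1$,
$$\|f(w)-f(w')\|_1\le K\|w-w'\|_\infty. \tag{1}$$
For a nonempty compact convex set $A\subset Q$ and $\alpha\in[0,1]$, put $A^\alpha=(1-\alpha)A+\alpha Q$. These sets increase with $\alpha$, and $(A^\alpha)^{\alpha'}\subset A^{\alpha+\alpha'}$ if $\alpha+\alpha'\le1$.

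**Definition 3.1** Fix an integer $m\ge0$ and $\eta\in(0,1/2]$, and put $A^+=\overline{\operatorname{conv}}(A\cup f(A^\eta))$. The *$(m,\eta)$-attainable* sets are generated by two rules:

- the set $\{0\}$ is attainable;
- if $A$ is attainable, $Y\subset A^+$ and $|Y|\le m$, then $\operatorname{conv}(\{0\}\cup Y)$ is attainable.

The system is *$(m,\eta)$-hard* if the closure $R$ of $\bigcup\{A^\eta:A\text{ attainable}\}$ contains no fixed point of $f$.

For a hard system there is a $\|\cdot\|_\infty$-Lipschitz function $\chi:Q\to[0,1]$ with $\chi=0$ on $R$ and $\chi=1$ on $\operatorname{Fix}f$, because these compact sets are disjoint.

The next lemma allows us to disregard stored points at which a given affine function is large.

**Lemma 3.1** *Let $X$ be compact and convex, and let $\pi:X\to Q$ and $\ell:X\to[0,\infty)$ be continuous and affine. For a nonempty compact convex set $A\subset Q$, put*
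$$H(A)=\{x\in X:\ \pi x\in A^{\min\{1,\ell(x)\}}\}.$$

(i) *The set $H(A)$ is compact and convex, increases with $A$, and contains $\pi^{-1}(A)$ and $\{\ell\ge1\}$.*

(ii) *If $A$ is $(m,\eta)$-attainable, $Y\subset H(A^+)$, and at most $m$ points of $Y$ satisfy $\ell<1$, then $Y\subset H(\tilde A)$ for some attainable $\tilde A$.*

**Proof** (i) Convexity follows from the inclusion $rA^\alpha+(1-r)A^{\alpha'}\subset A^{r\alpha+(1-r)\alpha'}$, $r\in[0,1]$, and the concavity of $\min\{1,\ell\}$. Closedness follows from the compactness of $A$ and $Q$. The rest is immediate.

(ii) For each $y\in Y$ with $\ell(y)<1$, choose $p_y\in A^+$ with $\pi y\in(1-\ell(y))p_y+\ell(y)Q$. Let $\tilde A$ be the convex hull of $0$ and these points. □

We now prepare the passage from $m$ to $m+1$. Given $\eta\in(0,1/2]$, set
$$\theta=\eta/2000,\qquad \eta'=\theta/4 .$$

**The spiral.** Denote the unit vectors of $\ell_1$ by $\omega_j$ ($j\in\mathbb Z/4\mathbb Z$) and $\delta_k$ ($k\ge0$), and put $e_k=\omega_k+2^{-k}\delta_k$. Let $P$ consist of all points
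$$x=\sum_j y_j\omega_j+\sum_{k\ge0}x_ke_k,\qquad y_j,x_k\ge0,\qquad t(x):=\sum_jy_j+\sum_kx_k\le1.$$
If $h_j$ denotes the $\omega_j$-coordinate of $x$, these conditions read $x_k\ge0$, $\sum_{k\equiv j}x_k\le h_j$ and $\sum_jh_j\le1$. Since the $\delta_k$-coordinate is $2^{-k}x_k$, the set $P$ is compact and convex. We set $x_k=0$ for $k<0$ and $e_{-1}=e_0$. Let $\gamma:[-1,\infty)\to P$ be the piecewise linear curve with $\gamma(k)=e_k$.

Give $\mathbb R^2$ the $\ell_1$-norm $|\cdot|$. Let $\zeta:\mathbb R\to\mathbb R^2$ be the $4$-periodic piecewise linear curve with values $(1,0),(0,1),(-1,0),(0,-1)$ at $0,1,2,3$. It is $2$-Lipschitz, and
$$\langle\zeta(s),\zeta(k)\rangle=1-|s-k|\qquad(k\in\mathbb Z,\ |s-k|\le2). \tag{2}$$
Put $z(x)=(h_0-h_2,h_1-h_3)$. Then $|z|\le t$, and $z(e_k)=z(\omega_k)=\zeta(k)$ for $k\ge0$. If $z(x)\neq0$, a *phase* of $x$ is a number $s$ with $z(x)=|z(x)|\zeta(s)$. It is unique modulo $4$.

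To recover the turn of the spiral from $x$, put $V_k(x)=x_{k-1}+x_k+x_{k+1}$ and
$$E(x,j)=\omega_j+\sum_{k\ge-1,\ k\equiv j\ (\mathrm{mod}\ 4)}\operatorname{sat}\big(4V_k(x)-2\big)\,(e_k-\omega_j),\qquad j\in\mathbb Z. \tag{3}$$
At most one term of this sum is nonzero, since the windows $\{k-1,k,k+1\}$ are disjoint. Hence $E(x,j)\in P$, and $E(x,k)=e_k$ whenever $V_k(x)\ge3/4$. Extend $E(x,\cdot)$ to $\mathbb R$ by linear interpolation.

**The gates.** A *gate* is an element of $\{*,0,1,2,\dots\}$. Put
$$e_*=0,\qquad \ell_*=D_*=t,\qquad \ell_k(x)=1-x_k,\qquad D_k(x)=|z(x)-\zeta(k)|,$$
$$\lambda_u=\operatorname{sat}\big(2-D_u/(6\theta)\big).$$
The functions $\ell_u$ are nonnegative and affine, and $\ell_u+\ell_{u'}\ge1$ for distinct gates. Integer indices of $\lambda_u$, and of $c_u$ and $w_u$ below, are read modulo $4$. Each of these families thus has five members.

The neighbours of the gates are
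$$\mathcal N(*)=\{0\},\qquad\mathcal N(0)=\{*,1\},\qquad\mathcal N(v)=\{*,v-1,v+1\}\quad(v\ge1).$$
Define the compact convex sets
$$B_v=\{\ell_v\le\tfrac1{50}\}=\tfrac{49}{50}e_v+\tfrac1{50}P,\qquad \Gamma_v=\operatorname{conv}\big(B_v\cup\{e_u:u\in\mathcal N(v)\}\big),$$
$$\tilde\Gamma_v=(1-\eta')\Gamma_v+\eta'P.$$
With $I_*=\{0\}$ and $I_v=[v-1,v+1]$ for $v\ge0$, we have $0\in\Gamma_v$ and $\gamma(I_v)\subset\Gamma_v$. Every $x\in\tilde\Gamma_v$ is a convex combination
$$x=\sum_{u\in\mathcal N(v)\cup\{v\}}p_ue_u+ry,\qquad y\in P,\qquad r=\frac{p_v}{49}+\frac\theta4\le\frac1{40}. \tag{4}$$

**The motion.** For $x\in P$ and $c=(c_*,c_0,\dots,c_3)\in[0,1]^5$, put
$$\tau=\operatorname{sat}\Big(\frac{|z|-1+2\theta}{\theta}\Big),\qquad \sigma=2\operatorname{sat}\Big(\frac{|z|-1+\theta}{\theta}\Big)-1,\qquad \nu=\operatorname{sat}\Big(\frac{2x_0-t}{\theta}+2c_*-1\Big).$$
If $\tau>0$, let $s$ be a phase of $x$, let $\hat s$ be an integer nearest to $s$, and put
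$$\beta=(1-c_{\hat s})\operatorname{sat}\big(2-|s-\hat s|/\theta\big),\qquad \Phi=(1-\beta)(s+\sigma\theta)+\beta\hat s.$$
Note that $|\Phi-s|\le2\theta$. Define
$$g(x,c)=\tau E(x,\Phi)+(1-\tau)\nu e_0\in P,$$
where the first term is zero if $\tau=0$. This does not depend on the choice of $s$ or $\hat s$.

Informally, $g$ moves forward on the spiral and backward in a thin layer around it. The value $c_u=0$ locks the gate $u$, and $c_u=1$ opens it. Since $D_k\le1-|z|+2|s-k|$, we have
$$\tau>0\ \text{ and }\ |s-k|\le2\theta\quad\Longrightarrow\quad\lambda_k(x)=1. \tag{5}$$

**Lemma 3.2** *The map $g$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.*

**Proof** For two points $x,x'$, at most two terms in (3) differ. The $k$th coefficient changes by at most $14\cdot2^k\|x-x'\|_\infty$, and $\|e_k-\omega_j\|_1\le2^{1-k}$. So $E(\cdot,j)$ is Lipschitz. Next,
$$\tau E(x,\Phi)=\sum_{j=0}^3\tau\max\{0,\langle\zeta(\Phi),\zeta(j)\rangle\}\,E(x,j).$$
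These four coefficients are Lipschitz in $(z,c)$, because $\tau$ vanishes near $z=0$ and $\beta$ vanishes near half-integer phases. Finally, $z$, $t$ and $x_0$ are linear functions of finitely many coordinates. □

**Lemma 3.3** *Let $x\in\tilde\Gamma_v$ and $\tau>0$. Then $x$ has a phase $s$ with $d(s,I_v)\le\theta$ such that*
$$V_k(x)\ge3/4\quad\text{for all integers $k$ with }|k-s|\le1+2\theta. \tag{6}$$
*In particular, all these $k$ satisfy $k\ge-1$, and $E(x,s')=\gamma(s')$ whenever $|s'-s|\le2\theta$.*

**Proof** We use (4) and $t\ge|z|>1-2\theta$.

If $v=*$, then $p_*<2\theta$, $r\le\theta/2$ and $x_0\ge p_0\ge1-3\theta$. Since $z=p_0\zeta(0)+rz(y)$, there is a phase with $|s|\le\theta$, and (6) follows.

Let $v\ge0$, and take a phase with $|s-v|\le2$. By (2),
$$|z|(1-|s-v|)=\langle z,\zeta(v)\rangle\ge p_v-r\ge-\theta/4 .$$
Hence $|s-v|\le1+\theta$. Let $i\in\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$. Then $|i-v|\le2$, so an integer $u$ with $|u-v|\le1$ satisfies $\langle\zeta(u),\zeta(i)\rangle>0$ only if $u=i$. Therefore
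$$|z|(1-|s-i|)=\langle z,\zeta(i)\rangle\le x_i+r.$$
If $|k-s|\le1+2\theta$, the window $\{k-1,k,k+1\}$ contains either both values of $i$, or one of them with $|s-i|\le2\theta$. Thus $V_k(x)\ge(1-2\theta)^2-2r>3/4$.

The last assertions follow from $V_k=0$ for $k\le-2$, and from (6) applied to $\lfloor s'\rfloor$ and $\lfloor s'\rfloor+1$. □

The next two lemmas show that locked gates confine the motion, and that there are no fixed points in the sets $\tilde\Gamma_v$ when the nearby gates are open.

**Lemma 3.4** *If $x\in\tilde\Gamma_v$ and $c_u\lambda_u(x)=0$ for all $u\in\mathcal N(v)$, then $g(x,c)\in\Gamma_v$.*

**Proof** Suppose that $\tau>0$, and take $s$ from Lemma 3.3, so that $E(x,\Phi)=\gamma(\Phi)$. We claim that $\Phi\in I_v$.

If $v\ge0$ and $|s-v|\le1-\theta$, then both $s+\sigma\theta$ and $\hat s$ lie in $I_v$. In all other cases, $|s-u|\le\theta$ for an endpoint $u$ of $I_v$. Lemma 3.3 with $k=u-1$ gives $u\ge0$, so $u\in\mathcal N(v)$. By (5) and the assumption, $c_u=0$. Hence $\beta=1$ and $\Phi=u$, which proves the claim.

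It remains to show that $\nu e_0\in\Gamma_v$. This is clear for $v\in\{*,0,1\}$. For $v\ge2$, (4) gives $x_0\le r$ and $p_v\le t$, so $2x_0-t\le(\theta-t)/2$. By assumption, $c_*=0$ or $t\ge12\theta$. In both cases $\nu=0$. □

**Lemma 3.5** *Let $x$ lie in the closure of $\bigcup_v\tilde\Gamma_v$, and suppose that $c_u=1$ whenever $\lambda_u(x)=1$. Then $g(x,c)\ne x$.*

**Proof** Suppose that $g(x,c)=x$.

*Case 1: $\tau=0$.* Then $x=\nu e_0$, so $\nu=\operatorname{sat}(\nu/\theta+2c_*-1)$. Either $\nu>6\theta$ or $c_*=1$, and both give $\nu=1$. Thus $|z|=1$, contradicting $\tau=0$.

In the remaining cases $\tau>0$. By (5), $\beta=0$ and $\Phi=s+\sigma\theta$.

*Case 2: $\tau>0$ and $x_0\le1/3$.* Then $\nu=0$, and the term $k=-1$ in (3) vanishes. Hence $z(E(x,\Phi))=\zeta(\Phi)$, and
$$|z|\zeta(s)=\tau\zeta(s+\sigma\theta).$$
It follows that $|z|=\tau$ and $\sigma=0$. But $\sigma=0$ means $|z|=1-\theta/2$, in which case $\tau=1$. This is a contradiction.

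*Case 3: $\tau>0$ and $x_0>1/3$.* For $v\ge2$ we have $x_0\le1/40$ on $\tilde\Gamma_v$. So $x$ lies in one of the compact sets $\tilde\Gamma_*,\tilde\Gamma_0,\tilde\Gamma_1$. Take $s\in[-1-\theta,2+\theta]$ from Lemma 3.3. As $V_2(x)<2/3$, (6) gives $s<1-2\theta$. Therefore
$$x=\tau\gamma(\Phi)+(1-\tau)\nu e_0=x_0e_0+x_1e_1,$$
where
$$x_1=\tau\max\{\Phi,0\},\qquad |z|=x_0+x_1=\tau+(1-\tau)\nu,\qquad s=x_1/|z|\ge0.$$
If $\tau=1$, then $|z|=1$, $\sigma=1$ and $s=s+\theta$, which is impossible. If $\tau<1$, then $\sigma=-1$ and $s\le\max\{s-\theta,0\}$, so $s=0$. Then $x=x_0e_0$ and $\nu=1$. This gives $|z|=1$, contradicting $\tau<1$. □

**Theorem 3.1** *For every $m\ge0$ there is a system that is $(m,\eta)$-hard for some $\eta\in(0,1/2]$.*

**Proof** For $m=0$, take $Q=[0,1]$, $f\equiv1$ and $\eta=1/2$.

Let $(Q,f)$ be $(m,\eta)$-hard, with associated function $\chi$. On $Q'=P\times Q^5$, define
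$$f'(x,w)=\Big(g\big(x,(\chi(w_u))_u\big),\ \big(\lambda_u(x)f(w_u)\big)_u\Big).$$
By Lemma 3.2, $(Q',f')$ is a system. We prove that it is $(m+1,\eta')$-hard.

For a gate $u$, let $H_u(A)$ be the set in Lemma 3.1 with $X=Q'$, $\pi(x,w)=w_u$ and $\ell(x,w)=50\ell_u(x)$.

*Claim.* For every $(m+1,\eta')$-attainable set $A'\subset Q'$, there are a gate $v$ and $(m,\eta)$-attainable sets $A_u\subset Q$, $u\in\mathcal N(v)$, such that
$$A'\subset(\Gamma_v\times Q^5)\cap\bigcap_{u\in\mathcal N(v)}H_u(A_u). \tag{7}$$

The right-hand side is always compact and convex, and it contains $0$. In particular, the claim holds for $A'=\{0\}$. Assume (7). We pass to the next attainable set in three steps.

*Step 1.* We have $\ell_u\le2D_u$ on $\Gamma_v$ for $u\in\mathcal N(v)$. This is trivial for $u=*$. For $u\ge0$, consider the affine inequality
$$\ell_u\le2\big(1-\langle z,\zeta(u)\rangle\big).$$
It holds at $e_u$. It also holds on $B_v$ and at the other points $e_{u'}$, $u'\in\mathcal N(v)$, since there $\langle z,\zeta(u)\rangle\le1/50$. So it holds on $\Gamma_v$, and its right-hand side is at most $2D_u$.

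*Step 2.* Let $(x',w')\in(1-\eta')(x,w)+\eta'Q'$ with $(x,w)\in A'$. Then $x'\in\tilde\Gamma_v$.

Suppose that $u\in\mathcal N(v)$ and $\lambda_u(x')>0$. Then $D_u(x)\le12\theta+2\eta'$, so $\ell_u(x)\le25\theta$ by Step 1. By (7), $w_u\in A_u^{1250\theta}$, and hence $w'_u\in A_u^\eta$. Consequently $\chi(w'_u)=0$ and $f(w'_u)\in A_u^+$.

Thus, for every $u\in\mathcal N(v)$, we have $\chi(w'_u)\lambda_u(x')=0$ and $\lambda_u(x')f(w'_u)\in A_u^+$. Lemmas 3.4 and 3.1(i) now give
$$(A')^+\subset(\Gamma_v\times Q^5)\cap\bigcap_{u\in\mathcal N(v)}H_u(A_u^+).$$

*Step 3.* Let $Y\subset(A')^+$ with $|Y|\le m+1$. Suppose first that, for each $u\in\mathcal N(v)$, at most $m$ points of $Y$ satisfy $\ell_u<1/50$. Then Lemma 3.1(ii) gives (7) for $\operatorname{conv}(\{0\}\cup Y)$, with the same gate $v$.

Otherwise there is $u\in\mathcal N(v)$ such that *all* points of $Y$ satisfy $\ell_u<1/50$. Then $Y\subset B_u\times Q^5\subset\Gamma_u\times Q^5$. For $u'\in\mathcal N(u)$ we have $\ell_{u'}\ge49/50$ on $Y$, so $Y\subset H_{u'}(\{0\})$. Thus (7) holds for $\operatorname{conv}(\{0\}\cup Y)$ with the gate $u$. The claim is proved.

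By the claim, the set $R$ of the new system lies in $\overline{\bigcup_v\tilde\Gamma_v}\times Q^5$. At a fixed point $(x,w)$ of $f'$, the equality $\lambda_u(x)=1$ implies $w_u=f(w_u)$, and so $\chi(w_u)=1$. By Lemma 3.5, no fixed point lies in $R$. □

### 3.2 A Well-Posed Problem That No Finite Memory Solves

We first make the fixed points unique.

**Lemma 3.6** *For every $j\ge1$ there are $\eta_j\in(0,1/2]$, a system $(Q_j,f_j)$ with a unique fixed point $w_j^*$, and affine functions $\varphi_j:Q_j\to[0,1]$ and $\Delta_j:Q_j\to[0,\infty)$, both $2$-Lipschitz for $\|\cdot\|_\infty$, such that:*

(i) *$\varphi_j=0$ on every $(j,\eta_j)$-attainable set, and $\varphi_j(w_j^*)=1$;*

(ii) *$\Delta_j$ vanishes exactly at $w_j^*$.*

**Proof** Let $(Q,f)$ be $(j,\eta_j)$-hard. On $Q_j=Q\times[0,1]$, put
$$f_j(w,y)=\big(\operatorname{sat}(4-4y)f(w),\ \max\{\chi(w),\operatorname{sat}(4y-2)\}\big).$$
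A fixed point with $y\le3/4$ would have $w=f(w)$ and hence $y=1$, which is absurd. A fixed point with $y>3/4$ has $y=1$ and $w=0$. So $w_j^*=(0,1)$ is the only fixed point.

Since $f_j(w,y)=(f(w),0)$ on $R\times[0,1/2]$, every attainable set of the new system has the form $A\times\{0\}$ with $A$ attainable. Take $\varphi_j=y$ and $\Delta_j=1-y+\sum_{i\ge1}2^{-i}w_i$, where $w_i$ are the coordinates of $w$. □

**Theorem 3.2** *Let $\mathcal W$ be an infinite dimensional reflexive Banach space, and let $\mathcal J:\mathcal W\to\mathbb R$ be convex, continuous and nonconstant. There are a compact convex set $\mathcal D$, a point $o\in\mathcal D$ and a continuous map $T:\mathcal D\to\mathcal D$ such that Problem 1.1 with $\mathcal C(x)=[o,Tx]$ has the following properties.*

(i) *It satisfies (H) and is strongly well-posed. Its solution $x^*\neq o$ is the only fixed point of $T$.*

(ii) *For every $m\geq1$ and every nonempty finite set $M_0\subset\mathcal D\setminus\{x^*\}$, there is a compact convex set $\mathcal K\subset\mathcal D\setminus\{x^*\}$ that contains all points of all averaging schemes with memory $m$ starting from $M_0$. Hence none of these schemes reaches $x^*$, and for some $\varepsilon>0$ none of them meets $\mathcal M(\varepsilon)$.*

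(iii) *If $\mathcal W$ contains an unconditional basic sequence and $L>1$ is given, then $T$ and $\mathcal C$ can be chosen $L$-Lipschitz.*

**Proof** *Construction.* Take the systems of Lemma 3.6. Let $K_j$ be their constants in (1), and put $N_j=\max_{Q_j}\|\cdot\|_1$ and $\kappa_j=2^{-j}/K_j$. On $\mathcal Q=\prod_{j\ge1}Q_j$, define
$$\psi_j(w)=\frac{2j}{\eta_j}\sum_{i<j}\Delta_i(w_i),\qquad \mu_j=\operatorname{sat}(1-\psi_j),$$
$$F_j(w)=\mu_j(w)\big((1-\kappa_j)w_j+\kappa_jf_j(w_j)\big).$$
The map $F=(F_j)$ is a continuous self-map of $\mathcal Q$. If $w_i=w_i^*$ for all $i<j$, then $\mu_j(w)=1$. By induction on $j$, the only fixed point of $F$ is $w^*=(w_j^*)$.

Choose $o$ and $d$ with $\mathcal J(o+d)<\mathcal J(o)$. By continuity, there are $\rho>0$ and $r_0\in(0,1)$ such that
$$\mathcal J(o+d+b)<\mathcal J(o+r_0(d+b))\quad\text{for }\|b\|\le\rho .$$
By convexity, $r\mapsto\mathcal J(o+r(d+b))$ is strictly decreasing on $[0,r_0]$. After multiplying $d$ and $\rho$ by $r_0$, we have
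$$r\mapsto\mathcal J(o+r(d+b))\ \text{ is strictly decreasing on }[0,1]\text{ whenever }\|b\|\le\rho. \tag{8}$$

By Mazur's theorem, $\mathcal W$ contains a normalized basic sequence. In case (iii) we take it unconditional. After deleting one term if necessary, its closed span does not contain $d$. Label its terms as $b_{j,i}$, where $i$ runs over the coordinates of $Q_j$, and let $B$ bound the norms of the coefficient functionals. Choose $\alpha_j>0$ recursively so that
$$\alpha_jN_j\le2^{-j}\rho,\qquad \alpha_jN_j\,\frac{4j}{\eta_j}\sum_{i<j}\alpha_i^{-1}\le2^{-j}. \tag{9}$$
Put $\iota_j(w_j)=\alpha_j\sum_iw_{j,i}b_{j,i}$ and $\iota(w)=\sum_j\iota_j(w_j)$. Then $\iota$ is continuous, affine and injective on $\mathcal Q$, and $\|\iota(w)\|\le\rho$. The set
$$\mathcal D=\{o+r(d+\iota(w)):\ r\in[0,1],\ w\in\mathcal Q\}$$
is compact and convex. Each $x\in\mathcal D$ has a unique representation $x=o+r(x)d+\iota(w(x))$ with $w(x)\in r(x)\mathcal Q\subset\mathcal Q$, and $w(\cdot)$ is continuous and affine. For a fixed $\kappa\in(0,1]$, define
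$$T_0x=o+d+\iota\big(F(w(x))\big),\qquad Tx=(1-\kappa)x+\kappa T_0x .$$

(i) The weak and norm topologies agree on $\mathcal D$, and $\mathcal H(\mathcal C(x),\mathcal C(y))\le\|Tx-Ty\|$. Coercivity on the bounded set $\mathcal D$ is automatic. So (H) holds.

By (8), $S(x)=\{Tx\}$. The solutions are therefore the fixed points of $T_0$, and the only one is $x^*=o+d+\iota(w^*)$. If $x_n\in\mathcal M(\varepsilon_n)$ and $\varepsilon_n\to0$, then every cluster point $x$ satisfies $x\in\mathcal C(x)$ and $\mathcal J(x)\le\mathcal J(Tx)$. By compactness, $x_n\to x^*$.

(ii) If $w(x)=w^*$, then $1=\varphi_1(w_1(x))\le r(x)$, so $x=x^*$. Hence each $x\in M_0$ has $\Delta_i(w_i(x))>0$ for some $i$. We can therefore fix $j\ge m$ so large that the affine function
$$\ell(x)=\frac{\eta_j}{2}\big(1+\psi_j(w(x))\big)$$
is at least $1$ on $M_0$. Apply Lemma 3.1 with $X=\mathcal D$, $\pi x=w_j(x)$ and this $\ell$. Then $M_0\subset H(\{0\})$.

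Let $A$ be $(j,\eta_j)$-attainable, let $x\in H(A)$, and write $\psi=\psi_j(w(x))$. We show that $T_0x\in H(A^+)$. If $\psi\ge1$, then $\pi T_0x=0\in A^+$. If $\psi<1$, then $\ell(x)\le\eta_j$ and
$$\pi x=(1-\ell(x))p+\ell(x)q\in A^{\eta_j}\qquad\text{for some }p\in A,\ q\in Q_j.$$
So $\pi T_0x$ is a convex combination of $q$ and the three points $0,\,p,\,f_j(\pi x)$ of $A^+$. The weight of $q$ is at most
$$(1-\psi)\,\frac{\eta_j}{2}\,(1+\psi)\le\frac{\eta_j}2\le\min\{1,\ell(T_0x)\}.$$
Thus $T_0x\in H(A^+)$. The points $o$ and $x$ also lie in this convex set, so $\mathcal C(x)\subset H(A^+)$.

It follows that $M_n\subset H(A)$ implies $M_{n+1}\subset H(A^+)$. Since $|M_{n+1}|\le j$, Lemma 3.1(ii) and induction show that every $M_n$ lies in $H(A)$ for some attainable $A$. By Lemma 3.6(i), all these sets are contained in
$$\mathcal K=\{x\in\mathcal D:\ \varphi_j(\pi x)\le\ell(x)\}.$$
At $x^*$, the two sides of this inequality equal $1$ and $\eta_j/2$, so $x^*\notin\mathcal K$. The last assertions of (ii) follow from the weak closedness of $\mathcal K$ and from well-posedness.

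(iii) Let $w,w'\in\mathcal Q$ and $h=\|\iota(w)-\iota(w')\|$, so that $\alpha_j\|w_j-w_j'\|_\infty\le Bh$. The difference $\iota(F(w))-\iota(F(w'))$ equals
$$\sum_j\mu_j(w)(1-\kappa_j)\,\iota_j(w_j-w_j')+\sum_j\mu_j(w)\kappa_j\,\iota_j\big(f_j(w_j)-f_j(w_j')\big)+\sum_j\big(\mu_j(w)-\mu_j(w')\big)\iota_j(q_j),$$
where $q_j=(1-\kappa_j)w_j'+\kappa_jf_j(w'_j)\in Q_j$.

By unconditionality, the first sum has norm at most a constant times $h$. By (1), the second has norm at most $Bh\sum_j\kappa_jK_j=Bh$. By (9), the third has norm at most $Bh$. The projection along $d$ onto the closed span of the $b_{j,i}$ is bounded, so $T_0$ is Lipschitz, say with constant $L_0\geq 1$. Taking $\kappa\le(L-1)/L_0$ makes $T$ and $\mathcal C$ $L$-Lipschitz. □

Part (iii) applies, for example, to all infinite dimensional Hilbert spaces and $L^p$ spaces with $1<p<\infty$. Since $Tx\in\mathcal C(x)$, we obtain the following statement about single-valued maps.

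**Corollary 3.1** *For every $L>1$ there is an $L$-Lipschitz self-map $T$ of a compact convex subset of $\ell_2$, not a singleton, with a unique fixed point $x^*$ and the following property. If the sets $M_n$ have bounded cardinality, $x^*\notin M_0$, and*
$$M_{n+1}\subset\overline{\operatorname{conv}}\big(M_n\cup T(\operatorname{conv}M_n)\big)\quad\text{for all }n,$$
*then $x^*\notin\overline{\operatorname{conv}}\bigcup_nM_n$.*

In particular, weighted averages of the whole history cannot approach $x^*$ either.

### 3.3 Sharpness of the Lower Bound

The positive results below assert that successful choices exist. They do not provide a rule for making those choices.

**Theorem 3.3** *Assume (H), and let $a_0\in\mathcal D$.*

(i) *If $\mathcal C$ is $1$-Lipschitz, or if $\dim\mathcal W\le2$, then some sequence with $a_{n+1}\in\mathcal C(a_n)$ has a subsequence converging weakly to a solution.*

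(ii) *If $\dim\mathcal W=N<\infty$, then some averaging scheme with memory $N+1$ starting from $\{a_0\}$ reaches a solution.*

(iii) *If $1\le m_n\to\infty$, then some averaging scheme with $|M_n|\le m_n$ starting from $\{a_0\}$ reaches a solution.*

(iv) *Let $\Pi:\mathcal W\to\mathcal D$ be a continuous retraction, and let $a_1\in\mathcal D$. Then some sequence with*
$$a_{n+1}\in\operatorname{aff}\big(\{a_{n-1},a_n\}\cup\mathcal C(\Pi a_n)\big),\qquad n\ge1,$$
*has a subsequence converging strongly to a solution.*

**Proof** Translate so that $o=0$. A scheme can return to $\{0\}$ and wait there at any time. Hence finite schemes starting from $\{0\}$ can be concatenated. By the last condition in (H), the closure of a $\mathcal C$-invariant set is $\mathcal C$-invariant.

(i) Let $\mathcal C$ be $1$-Lipschitz and $\lambda\in(0,1)$. Theorem 2.1, applied to $\lambda S$, gives $x_\lambda=\lambda y_\lambda$ with $y_\lambda\in S(x_\lambda)$. We use successive approximation in the manner of Nadler [12]. Given $a\in\mathcal D$, let $y$ be a point of $\mathcal C(a)$ nearest to $y_\lambda$. Then
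$$\lambda y\in\mathcal C(a),\qquad\|\lambda y-x_\lambda\|\le\lambda\|a-x_\lambda\|.$$
Choose $\lambda_i\to1$ such that $x_{\lambda_i}$ converges weakly, say to $x$. Then $y_{\lambda_i}\rightharpoonup x$, so $x\in S(x)$. By the estimate above, one sequence can pass successively within $1/i$ of each $x_{\lambda_i}$.

Now let $\dim\mathcal W\le2$. Let $Z$ be the closure of the set of points obtainable from $0$ by steps $a_{n+1}\in\mathcal C(a_n)$. It is $\mathcal C$-invariant and star-shaped about $0$.

Let $P_\varepsilon(x)$ minimize $\mathcal J+\varepsilon\|\cdot\|_2^2$ on $\mathcal C(x)$. Since $\mathcal J(P_\varepsilon(x))\le\mathcal J(0)$, all values lie in a closed ball $U$ centred at $0$ and independent of $\varepsilon$. By Theorem 2.2, $P_\varepsilon$ has a closed graph, so it is continuous. The compact star-shaped set $Z\cap U$ is arcwise connected and does not separate the plane. Theorem 2.3 gives $x_\varepsilon=P_\varepsilon(x_\varepsilon)\in Z\cap U$. By (H), any cluster point as $\varepsilon\to0$ is a solution in $Z$. Concatenation completes the proof.

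(ii) Put $Z_0=\{0\}$. For $m\ge1$, let $Z_m$ be the closure of the set of points occurring in schemes with memory $m$ that start from $\{0\}$. These sets increase with $m$ and are $\mathcal C$-invariant for $m\geq1$. Moreover,
$$[x,y]\subset Z_m\qquad\text{for }x\in Z_m,\ y\in\operatorname{conv}Z_{m-1}. \tag{10}$$
Indeed, for $y\in Z_{m-1}$, one first approximates $x$ and then keeps that point while approximating $y$ with the remaining memory. For $m=1$ one uses $0\in\mathcal C(x)$. Repetition gives (10) for convex combinations.

There is $m$ with $1\le m\le N+1$ and $\operatorname{span}Z_m=\operatorname{span}Z_{m-1}=:V$. The set $\operatorname{conv}Z_{m-1}$ contains a closed ball of $V$, say with centre $p$ and radius $\rho$. By (10), the gauge
$$q(x)=\inf\{r>0:\ p+(x-p)/r\in Z_m\}$$
satisfies $q(x+h)\le q(x)+\|h\|/\rho$ on $V$. So $\varrho(x)=p+(x-p)/\max\{1,q(x)\}$ is a continuous retraction of $V$ onto $Z_m$. Theorem 2.1 gives $x\in S(\varrho(x))\subset Z_m$. Thus $x\in S(x)$, and concatenation gives a scheme that reaches $x$.

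(iii) By (10), whose proof does not use the dimension, the closure of $\bigcup_mZ_m$ is convex. It is also $\mathcal C$-invariant, so it contains a solution by Theorem 2.2. Concatenate finite schemes approximating that solution, waiting at $0$ before each one until enough memory is available.

(iv) The argument borrows a register and later restores it, in the spirit of Ben-Or-Cleve [1]. Since $0\in\mathcal C(\Pi y)$, all moves
$$(x,y)\mapsto(y,\ \alpha x+rv),\qquad \alpha,r\in\mathbb R,\quad v\in\mathcal C(\Pi y),$$
are allowed. By combining them, we can swap the entries, scale either entry, and add $rv$ to the first entry.

Write $\mathbf a\rightsquigarrow\mathbf b$ if $\mathbf b$ is a norm limit of pairs obtainable from $\mathbf a$ by finitely many moves. This relation is transitive, by the continuity of $\Pi$ and the last condition in (H). Therefore
$$G=\{u\in\mathcal W:\ (x,y)\rightsquigarrow(x+ru,y)\ \text{ for all }x,y\in\mathcal W,\ r\in\mathbb R\}$$
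is a closed linear subspace.

Let $u\in G\cap\mathcal D$ and $v\in\mathcal C(u)$. Given $x,y,r$, choose $v_k\in\mathcal C(\Pi(u+y/k))$ with $v_k\to v$. Then
$$(x,y)\rightsquigarrow\big(x,\tfrac yk\big)\rightsquigarrow\big(x,u+\tfrac yk\big)\rightsquigarrow\big(x+rv_k,u+\tfrac yk\big)\rightsquigarrow\big(x+rv_k,\tfrac yk\big)\rightsquigarrow(x+rv_k,y).$$
Letting $k\to\infty$ shows that $v\in G$. By Theorem 2.2, $G\cap\mathcal D$ contains a solution $x^*$. Every pair $\mathbf a$ satisfies $\mathbf a\rightsquigarrow(0,0)\rightsquigarrow(x^*,0)$. Repeating this with tolerances tending to zero gives the required sequence. □

Theorems 3.2 and 3.3(ii) yield a characterization.

**Corollary 3.2** *A reflexive Banach space is finite dimensional if and only if, for every problem in it satisfying (H) and every initial point, some averaging scheme with finite memory reaches a solution.*

The bound $\dim\mathcal W\le2$ in Theorem 3.3(i) is also sharp, as Knill's example [10, 2] shows.

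**Example 3.1** Let $Y\subset\mathbb C$ be the union of the unit circle and the spiral $y(s)=(1+e^{-s})e^{is}$, $s\ge0$. Let
$$Z=\{t(y,1):\ t\in[0,1],\ y\in Y\}\subset\mathbb R^3.$$
On the spiral, put $y(s)\oplus r=y(\max\{s+r,0\})$ and $b(y(s))=\operatorname{sat}(1-s)$. On the circle, put $y\oplus r=ye^{ir}$ and $b(y)=0$. Define
$$T\big(t(y,1)\big)=\max\{b(y),\operatorname{sat}|3t-1|\}\,(y',1),\qquad y'=\begin{cases}y(0),&t\le1/3,\\ y\oplus\big(2\operatorname{sat}(3t-2)-1\big),&t>1/3.\end{cases}$$
At $t=1/3$, either the two formulas for $y'$ agree or the height of the image is zero. So $T$ is continuous, and $T(0)=(y(0),1)\ne0$. For $t>0$, the equality $y'=y$ forces either $t=5/6$, or $y=y(0)$ and $t\le5/6$. In both cases the image has height $1\ne t$. Hence $T$ has no fixed point in $Z$.

Extend $T$ to a continuous self-map of $\mathcal D=\operatorname{conv}Z$. Let $\mathcal C(x)=[0,Tx]$ and $\mathcal J(x)=-x_3$. Then (H) holds and $S(x)=\{Tx\}$. Every sequence with $a_0\in Z$ and $a_{n+1}\in\mathcal C(a_n)$ stays in the compact set $Z$, which contains no solution.

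## 4 Conclusion

We examined whether the existence theory of [16] can be matched by iterations of the kind proposed there. The results are as follows.

- In every infinite dimensional reflexive space, and for every nonconstant continuous convex cost, there is a strongly well-posed problem satisfying (H) whose solution no finite-memory averaging scheme reaches, unless the solution is an initial point.
- In spaces containing an unconditional basic sequence, the Lipschitz threshold is exactly one. The obstruction occurs for every $L>1$ and never for $L\le1$.
- Under (H), finite dimension, memory tending to infinity, and two-step extrapolation each remove the obstruction.
- For iterations with $a_{n+1}\in\mathcal C(a_n)$, successful choices always exist under (H) in dimension at most two, but not always in dimension three.

We do not know whether the memory needed in dimension $N$ must grow with $N$, or whether unconditionality can be dropped from Theorem 3.2(iii).
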